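# Typical $l_1$-recovery limit of the best concatenations of orthogonal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse vector $x$ is to be recovered by $l_1$-minimization from noiseless data $y=Dx$, where $D$ concatenates $T$ orthogonal $M\times M$ matrices. For Haar-distributed modules, Kabashima, Vehkaperä and Chatterjee predicted that the threshold rises when the non-zero entries are localized in one module. We ask how much more can be gained by choosing the modules. The active module is unknown, the support and signs are random, and $M\to\infty$ at fixed $T$. We construct concatenations that recover a density $0.324$ in the active module for every $T$, whereas Haar modules reach $(1+o(1))/(2\ln T)$ for large $T$. We also determine how much coherence such a gain requires. If the columns of all matrices $O_u^{\mathsf T}O_t$, $u\ne t$, have $l_4$-norm at most $\mu$, the best critical density is of order $\max\{1/\ln T,\ \mu/\ln(e/\mu)\}$, uniformly in $T$ and $\mu$. As $T\to\infty$ and $\mu\to0$, our bounds differ by a factor of at most $2+o(1)$. They agree asymptotically, with Haar modules optimal, when $\mu\le\ln\ln T/(2\ln T)$.

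## 1. Introduction

Many signals become sparse in one of several orthonormal bases, although it may not be known in which one. A common remedy is to concatenate the bases,
$$D=[O_1\ O_2\ \cdots\ O_T],\tag{1}$$
and to select the solution of $y=Dx$ with the least $l_1$-norm. The classical guarantees for this scheme, for all supports [2, 3] or for random supports [4], require the bases to be incoherent.

Kabashima, Vehkaperä and Chatterjee [1] analyzed independent Haar modules by the replica method (see also [5]). For a uniform density of non-zero entries they found the Donoho–Tanner threshold of Gaussian matrices [6, 7]. For a density localized in one module they found a higher threshold. The critical density within that module is $0.453$ for $T=2$, and it falls to $0.235$ for $T=8$.

Later work treated convex demixing under random orientations [8] and noisy measurements [9]. Recently, Chen, Zhang, Ji, Dong and Liu [10] proved the Gaussian threshold for uniformly random supports whenever the columns of the matrices $O_u^{\mathsf T}O_t$ have $l_4$-norm $O(M^{-1/4})$. Replica studies of correlated Gaussian matrices indicate that correlations can move the threshold, and report a degradation in the model of [11]. These results evaluate given classes of matrices. The standard lower bound that holds for every matrix [12, Ch. 10–11] assumes that all sparse vectors are recovered, so it does not limit typical recovery.

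The aim of this study is to find how far the localized threshold of [1] can be raised over all concatenations. There are two parts to the answer. First, the decay with $T$ can be removed: we construct modules whose critical density is at least $0.324$ for every $T$. Second, we prove a converse for arbitrary modules and arbitrary density profiles, in terms of the same $l_4$-norm that appears in [10]. Together with an estimate for Haar modules, these determine the best localized threshold up to an absolute constant, for every $T$ and every coherence bound. In particular, an unbounded gain over Haar modules is possible, but only with coherent modules.

Section 2 defines the problem. Section 3 states and proves the main results. Section 4 applies them to two cases and compares them with [1], and Section 5 is a summary. The estimate for Haar modules is derived in the appendix.

## 2. Problem setting

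Let $T\ge2$ and $N=TM$, and let $O_1,\dots,O_T$ in (1) be arbitrary real orthogonal $M\times M$ matrices. The columns of $D$ are $d_1,\dots,d_N$, and $B_t$ is the index set of the $t$-th block. We write $|\cdot|$ for the Euclidean norm and $X$ for a standard Gaussian variable.

The entries of $x^0\in\mathbb R^N$ are independent. An entry in $B_t$ is positive with probability $\rho_t/2$, negative with probability $\rho_t/2$, and zero otherwise. The magnitudes play no role. We put
$$\sigma=\operatorname{sign}(x^0),\qquad S=\operatorname{supp}(x^0),\qquad p=\sum_{t=1}^T\rho_t .$$
Thus $\mathbb E|S|=pM$, and the overall density used in [1] is $p/T$. Recovery *succeeds* if $x^0$ is the unique solution of
$$\min_x\|x\|_1\quad\text{subject to}\quad Dx=Dx^0 .\tag{2}$$
The profile is *localized in block $t$* if $\rho_t=p$ and the other densities vanish.

We measure the coherence of the modules by
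$$\mu_q(D)=\max_{t\ne u}\ \max_{a\in B_t}\|O_u^{\mathsf T}d_a\|_q,\qquad q\in\{4,\infty\}.$$
Here $\mu_\infty$ is the usual mutual coherence, and $\mu_4^4$ is the largest inverse participation ratio of an atom in another basis. We have $\mu_\infty\le\mu_4\le\sqrt{\mu_\infty}\le1$.

For $0<\mu\le1$, let $p_{\rm c}(T,\mu)$ be the supremum of the $p\in[0,1]$ with the following property. There is a sequence of concatenations, with $M\to\infty$ and $\mu_4(D)\le\mu$, whose success probability tends to one for **each** of the $T$ localized profiles. The same dictionary must serve all blocks, and (2) is not told which block is active. The case $\mu=1$ places no restriction on the modules.

## 3. Convex duality approach

### 3.1. Critical conditions for $l_1$-recovery

Define
$$\psi(p)=\min_{\tau\ge0}\big\{p(1+\tau^2)+(1-p)\,\mathbb E(|X|-\tau)_+^2\big\},\qquad
\Lambda=\max\Big\{\frac1{2\ln T},\ \frac{\mu}{\ln(e/\mu)}\Big\}.\tag{3}$$
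The function $\psi$ is the Donoho–Tanner measurement rate.

**Theorem 1 (construction).** *Let $T\ge2$, $0<\mu\le1$ and $0<p<1$ satisfy*
$$\psi(p)+\Big(1-\frac1T\Big)p<\mu .\tag{4}$$
*As $M\to\infty$ through multiples of $T$, there are concatenations with $\mu_4(D)\le\mu$ whose success probability tends to one for every localized profile of density $p$.*

**Theorem 2 (converse).** *For every $\varepsilon>0$ there are $\Lambda_0,c>0$ such that the following holds whenever $\Lambda\le\Lambda_0$. For every $M$, every concatenation with $\mu_4(D)\le\mu$, and every profile with $p\ge(1+\varepsilon)\Lambda$, the success probability is at most $\exp(-cp^2M/T)$.*

A slightly weaker converse needs only the usual mutual coherence.

**Theorem 3.** *Let $0<\kappa\le1/3$, $T\ge e^{1/\kappa}$ and $\mu_\infty(D)\le\kappa$. Let $n$ be the least integer with $n!\ge1/\kappa$. For every profile with $p\ge10n^2\kappa$, the success probability is at most $\exp(-cp^2M/T)$, where $c>0$ is absolute.*

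The first term of $\Lambda$ is attained by the ensemble of [1]. We verify this by standard methods in the appendix.

**Proposition 4.** *Let $0<\varepsilon<1$, $T\ge T_0(\varepsilon)$ and $p=(1-\varepsilon)/(2\ln T)$. For independent Haar modules and $M\to\infty$, we have $\mu_4(D)\to0$ in probability, and the success probability tends to one for every localized profile.*

### 3.2. Dual formulation

We use three known facts.

**(F1)** [12, Ch. 4; 13] The vector $x^0$ solves (2) if and only if some $z$ satisfies $d_a\cdot z=\sigma_a$ on $S$ and $|d_a\cdot z|\le1$ off $S$. It is the unique solution if and only if the columns in $S$ are independent and $z$ can be chosen with strict inequalities off $S$.

**(F2)** [7, Theorem II and Proposition 4.5], combined with (F1). Fix signs on a set of $(p+o(1))n$ coordinates of $\mathbb R^n$. Take a uniformly random subspace whose dimension $d$ satisfies $\liminf d/n>\psi(p)$. With probability tending to one, it contains a vector that equals the signs on that set and has entries in $(-1,1)$ elsewhere.

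**(F3)** [14] The probability that $q$ independent standard Gaussian vectors of $\mathbb R^d$ lie in a common open half-space through the origin is $\mathbb P\{\mathrm{Bin}(q-1,\frac12)\le d-1\}$.

For the converses we use the norm
$$\|y\|_D=\min\{\|x\|_1:Dx=y\}=\max\{z\cdot y:\|D^{\mathsf T}z\|_\infty\le1\}.$$
Expanding $y$ in one basis gives $\|y\|_D\le\sqrt M\,|y|$. By (F1), success implies $\|\sigma\|_1-\|D\sigma\|_D=0$. This difference changes by at most $2$ when one entry of $\sigma$ changes. Hence, for $c_1>0$, the bounded differences inequality [15] gives
$$\mathbb E\|D\sigma\|_D\le(1-c_1)pM\quad\Longrightarrow\quad\mathbb P(\text{success})\le e^{-c_1^2p^2M/(2T)}.\tag{5}$$

### 3.3. Construction of the modules: proof of Theorem 1

We first make all the matrices $O_t^{\mathsf T}$ agree on a subspace $W$. A dual vector in $W$ then has the same coordinates in every basis, so the number of bases is irrelevant. However, the blocks are tied and the minimizer is not unique. We break the ties by small rotations whose generators lie along parabolas. Each point of a parabola is exposed by its tangent, which lets the dual vector favor any prescribed block.

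#### 3.3.1. Definition

By (4) we can choose $\gamma<\mu$ and $\beta>p/2$ with
$$\psi(p)+2(1-1/T)\beta<\gamma.\tag{6}$$
Write $M=Tn$ and split $\{1,\dots,M\}$ into groups $J_1,\dots,J_T$ of size $n$. Put $m=2\lceil\beta n/(2T)\rceil$, and fix an invertible skew-symmetric matrix $\Omega$ of the even order $Tm$.

For each $j$, draw the following independent matrices with $M$ rows. Their entries are independent standard Gaussians in the rows $J_j$ and zero elsewhere:

- $Y_j$, with $n-\lfloor\gamma n\rfloor$ columns;
- $V_j$, with $Tm$ columns;
- $U_{j1},\dots,U_{jT}$, each with $m$ columns.

Set $U_k=[U_{1k}\ \cdots\ U_{Tk}]$, $Y=[Y_1\ \cdots\ Y_T]$ and $W=\ker Y^{\mathsf T}$. Let $R_1,\dots,R_T$ be the identity on $W$ and independent Haar orthogonal maps on $W^\perp$.

Define labels $\lambda_j(t)\in\{1,\dots,T\}$ by $\lambda_j(t)\equiv j+t\pmod T$. For small $\theta,\delta>0$, chosen below, put
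$$A_t=\sum_{j=1}^T\Big[2\lambda_j(t)\,V_j\Omega V_j^{\mathsf T}-\theta^3\lambda_j(t)^2\big(V_jU_j^{\mathsf T}-U_jV_j^{\mathsf T}\big)\Big],\qquad O_t=R_te^{-\delta A_t}.\tag{7}$$
Each $A_t$ is skew-symmetric, so each $O_t$ is orthogonal.

#### 3.3.2. Typical patterns

Fix the active block $t$, and identify $B_t$ with $\{1,\dots,M\}$. Call group $j$ *extreme* if $\lambda_j(t)\in\{1,T\}$, and *interior* otherwise. There are $T-2$ interior groups. Let $\Gamma_t$ consist of the columns of $Y$, of all $V_j$, and of $U_j$ for interior $j$.

We call $(t,\sigma)$ *good* if the following three conditions hold.

(a) For each $j$ there is $\xi_j\in\mathbb R^{Tm}$ with $\sigma_i(V_j\xi_j)_i>0$ for all $i\in S\cap J_j$.

(b) There is $v^0\in\ker\Gamma_t^{\mathsf T}$ with $v^0_i=\sigma_i$ on $S$ and $|v^0_i|<1$ off $S$.

(c) The submatrix of $\Gamma_t$ formed by the rows outside $S$ has full column rank.

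These conditions hold with probability tending to one, jointly over the signal and the Gaussian matrices. Indeed, $|S\cap J_j|/n\to p$ in probability. Since $Tm/n\to\beta>p/2$, (a) follows from (F3).

Up to the order of its columns, $\Gamma_t$ is block diagonal. Each diagonal block is Gaussian with $n$ rows, and its number of columns is
$$n-\lfloor\gamma n\rfloor+(2T-2)m=\big(1-\gamma+2(1-1/T)\beta+o(1)\big)n .$$
By (6), the limiting coefficient is strictly below $1-\psi(p)$. Applying (F2) in each group gives (b). Since $\psi(p)\ge p$, each block has more rows outside $S$ than columns, which gives (c).

#### 3.3.3. Coherence

At $\delta=0$ and for $u\ne t$, we have $O_u^{\mathsf T}O_t=P+R$. Here $P$ is the orthogonal projection onto $W$, while $R$ vanishes on $W$ and is Haar on $W^\perp$.

Let $e_i$ be a coordinate vector with $i\in J_j$. The vector $Pe_i-P_{ii}e_i$ is rotationally invariant in the coordinates $J_j\setminus\{i\}$. Given $W$, the vector $Re_i$ is rotationally invariant in $W^\perp$, whose dimension is at least $(1-\gamma)M$. Both have length at most one.

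Spherical concentration and a union bound show that, with probability tending to one, $\max_i|P_{ii}-\gamma|=o(1)$ and all entries of all these vectors are $O(\sqrt{\ln M/M})$. Since $\|v\|_4^2\le\|v\|_\infty|v|$, we obtain $\mu_4(D)\le\gamma+o(1)$ at $\delta=0$.

By Markov's inequality, for all large $n$ we can fix a realization of the matrices with two properties:

- $\mu_4(D)<\mu$ at $\delta=0$;
- for every $t$, the pattern $(t,\sigma)$ is good with probability $1-o(1)$ over the signal.

#### 3.3.4. Breaking the ties

Take a good pattern. In this step $n$ is fixed, and implied constants may depend on the matrices and the pattern.

By (c), we can change $v^0$ by $O(\theta)$, only outside $S$, to obtain $v\in W$ with
$$\begin{aligned}
&U_j^{\mathsf T}v=\theta\xi_j,\qquad \Omega V_j^{\mathsf T}v=\theta^4\lambda_j(t)\xi_j&&\text{for interior }j,\\
&\Omega V_j^{\mathsf T}v=\theta^2\xi_j&&\text{if }\lambda_j(t)=T,\\
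&\Omega V_j^{\mathsf T}v=-\theta^2\xi_j&&\text{if }\lambda_j(t)=1 .
\end{aligned}$$
Every term $\theta^3U_kV_k^{\mathsf T}v$ is then $O(\theta^5)$.

Let $u\ne t$ and $i\in J_j$, and write $\lambda=\lambda_j(t)$ and $\lambda'=\lambda_j(u)\ne\lambda$. For interior $j$, equation (7) gives
$$\begin{aligned}\big((A_u-A_t)v\big)_i&=\theta^4\big[2(\lambda'-\lambda)\lambda-(\lambda'^2-\lambda^2)\big](V_j\xi_j)_i+O(\theta^5)\\&=-\theta^4(\lambda'-\lambda)^2(V_j\xi_j)_i+O(\theta^5).\end{aligned}$$
For extreme $j$ it gives
$$\big((A_u-A_t)v\big)_i=-2\theta^2|\lambda'-\lambda|(V_j\xi_j)_i+O(\theta^3).$$
By (a) and (b), for all sufficiently small $\theta$,
$$\sigma_i\big((A_u-A_t)v\big)_i<0\quad(i\in S,\ u\ne t),\qquad |v_i|<1\quad(i\notin S).\tag{8}$$
There are finitely many good patterns, so we fix one $\theta$ that serves them all.

Now let $\delta\to0$. By (c), the restriction of $Y^{\mathsf T}e^{-\delta A_t}$ to vectors supported outside $S$ is onto at $\delta=0$. It therefore has a bounded right inverse for small $\delta$. Also $Y^{\mathsf T}e^{-\delta A_t}v=O(\delta)$. Hence there is $v'=v+O(\delta)$, equal to $\sigma$ on $S$, such that $z=e^{-\delta A_t}v'$ lies in $W$.

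Every $R_u$ fixes $z$. Thus $O_t^{\mathsf T}z=v'$, and for $u\ne t$,
$$O_u^{\mathsf T}z=e^{\delta A_u}e^{-\delta A_t}v'=v'+\delta(A_u-A_t)v+O(\delta^2).$$
By (8), for small $\delta>0$ every entry of this vector lies in $(-1,1)$, as does every entry of $v'$ outside $S$. The active columns are orthonormal, so (F1) gives success.

Finally, choose one $\delta$ that is small enough for all good patterns and keeps $\mu_4(D)<\mu$. The resulting dictionary does not depend on the signal or on the active block. ∎

### 3.4. Moment formula for arbitrary modules

For the converses we seek a cheap representation of $D\sigma$ that uses all $N$ atoms. Its coefficients are built from Riesz products. Extracting the linear part of such products is a classical device from Pisier's bound on the Rademacher projection (see [16]).

Let $G=(g_{ab})=D^{\mathsf T}D$, and write $\rho(b)=\rho_t$ for $b\in B_t$. Given a cutoff $\tau>0$, let $c_{ab}=g_{ab}$ if $a,b$ lie in different blocks and $|g_{ab}|\le\tau$, and let $c_{ab}=0$ otherwise. Put $C=(c_{ab})$ and $G'=G-C$. Orthonormality of each block gives
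$$\sum_b\rho(b)\,c_{ab}^2\le p.\tag{9}$$
Define polynomials $L_a$ and random vectors $u_\ell$ by
$$L_a(\zeta)=\prod_b\Big(1+\frac{\zeta c_{ab}\sigma_b}{\sqrt p}\Big),\qquad \frac1T\sum_aL_a(\zeta)\,d_a=\sum_{\ell\ge0}\zeta^\ell u_\ell .\tag{10}$$
We have $\mathbb EL_a(\zeta)=1$. Since $DG=TD$,
$$\sqrt p\,u_1=D\sigma-T^{-1}DG'\sigma .\tag{11}$$

**Lemma 5.** *The $u_\ell$ are mutually orthogonal in $L^2$. With $k_{aa'}=p^{-1}\sum_b\rho(b)c_{ab}c_{a'b}$, for $\ell\ge1$,*
$$\mathbb E|u_\ell|^2\le\frac M{\ell!}\Big(\frac1T+\max_{t\ne u}\max_{a\in B_t}\sum_{a'\in B_u}|g_{aa'}|\,|k_{aa'}|^\ell\Big).\tag{12}$$

*Proof.* The monomials $\prod_{b\in I}\sigma_b$ are orthogonal, with squared norms $\prod_{b\in I}\rho(b)$. This gives the first claim and
$$\mathbb E|u_\ell|^2=\frac1{T^2\ell!}\sum_{b_1,\dots,b_\ell\ \text{distinct}}\Big(\prod_{i=1}^\ell\frac{\rho(b_i)}p\Big)\Big|\sum_ad_a\prod_{i=1}^\ell c_{ab_i}\Big|^2 .$$
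All terms are non-negative, so we may include tuples with repetitions. The expression then becomes $(T^2\ell!)^{-1}\sum_{a,a'}g_{aa'}k_{aa'}^\ell$. Each diagonal term of this sum is at most one by (9). Distinct indices in the same block contribute zero. ∎

### 3.5. Limit under an $l_4$ bound: proof of Theorem 2

Choose $\eta\in(0,1/2)$ and $K>0$, depending only on $\varepsilon$, such that
$$\pi_K(1+\varepsilon)(1-\eta)>1,\qquad\text{where }\pi_K=\mathbb P(|X|\le K).\tag{13}$$
Set
$$r=\sqrt{1-\eta},\qquad w=\sqrt{(1-\eta)/\Lambda},\qquad \tau=\sqrt{\eta p}/w,\qquad \chi=\mu^4/\tau^3 .$$
Below, $o(1)$ refers to $\Lambda\to0$, which forces $T\to\infty$ and $\mu\to0$. It is uniform in $M$, $D$ and the profile. Since $\tau\ge\sqrt\eta\,\Lambda$,
$$\chi\le\eta^{-3/2}\mu\ln^3(e/\mu)=o(1).$$
The diagonal blocks of $G'$ are identity matrices. In each other block, every row and column has $l_1$-norm at most $\chi$, because $|g|\le g^4/\tau^3$ when $|g|>\tau$.

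Let $X_0$ be a standard Gaussian conditioned on $|X_0|\le K$, with $X_0$, $X$ and $\sigma$ independent. Define
$$Z=w+r(X_0+\mathrm iX),\qquad m_\ell=\mathbb EZ^\ell,\qquad F_a(\sigma)=\mathbb E_ZL_a(Z).$$
Both $m_\ell$ and $F_a$ are real, and $m_1=w$. Taking the odd part of (10) in $\sigma$ gives
$$\frac1T\sum_a\frac{F_a(\sigma)-F_a(-\sigma)}2\,d_a=wu_1+\mathcal R,\qquad\mathcal R=\sum_{\ell\ge3\ \text{odd}}m_\ell u_\ell .\tag{14}$$
We bound the coefficients on the left and then the remainder $\mathcal R$. We use the Hermite polynomials $H_\ell(x)=\mathbb E(x+\mathrm iX)^\ell$.

#### 3.5.1. Cost of the coefficients

We have $w|c_{ab}|/\sqrt p\le\sqrt\eta<1$. Hence $L_a(w)$ is the density of a product probability measure $\mathbb P_a$ with respect to the law of $\sigma$. Moreover,
$$\frac{L_a(Z)}{L_a(w)}=\prod_b\big(1+(Z-w)\omega_b\big),\qquad\omega_b=\frac{c_{ab}\sigma_b}{\sqrt p+wc_{ab}\sigma_b}.$$
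Under $\mathbb P_a$ the $\omega_b$ are independent and centered, with variances $\rho(b)c_{ab}^2/(p-w^2c_{ab}^2)$. By (9), these variances sum to at most $r^{-2}$. Their $\ell$-th elementary symmetric function is therefore at most $r^{-2\ell}/\ell!$.

Since $\mathbb E(Z-w)^\ell=r^\ell\,\mathbb EH_\ell(X_0)$, the Cauchy–Schwarz inequality gives
$$(\mathbb E|F_a|)^2\le\mathbb E_a\Big(\frac{F_a}{L_a(w)}\Big)^2\le\sum_{\ell\ge0}\frac{(\mathbb EH_\ell(X_0))^2}{\ell!}=\frac1{\pi_K}.\tag{15}$$
The last step is Parseval's identity for the density $\pi_K^{-1}\mathbf 1_{[-K,K]}$ with respect to Gaussian measure. As $\sigma$ and $-\sigma$ have the same law, the left side of (14) has expected $D$-norm at most $M\pi_K^{-1/2}$.

#### 3.5.2. The remainder

Let subscripts on $G$, $G'$ and $C$ denote blocks. For distinct $t,u,s$, the identity $G_{us}G_{st}=G_{ut}$ gives
$$C_{us}C_{st}=G_{ut}-G_{us}G'_{st}-G'_{us}C_{st}.$$
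The columns of the three terms on the right have $l_4$-norms at most $\mu$, $\mu\chi$ and $\chi\mu$. For the last term we use that a matrix whose rows and columns have $l_1$-norm at most $\chi$ has operator norm at most $\chi$ on $l_4$. If $s\in\{t,u\}$, then $C_{us}C_{st}=0$.

The $(u,t)$ block of $(k_{aa'})$ is the convex combination $\sum_s(\rho_s/p)C_{us}C_{st}$. Its columns thus have $l_4$-norm at most $\nu=\mu(1+2\chi)$. Hölder's inequality and (12) give
$$\mathbb E|u_\ell|^2\le\frac M{\ell!}\Big(\frac1T+\mu\nu^\ell\Big)\qquad(\ell\ge3).\tag{16}$$

Mehler's formula states that
$$\sum_{\ell\ge0}\frac{s^\ell H_\ell(x)^2}{\ell!}=(1-s^2)^{-1/2}e^{sx^2/(1+s)}\qquad(0\le s<1).$$
We have $m_\ell=r^\ell\,\mathbb EH_\ell(w/r+X_0)$. For $0\le q\le1$, Jensen's inequality and Mehler's formula with $s=qr^2$ yield
$$\sum_{\ell\ge0}\frac{q^\ell m_\ell^2}{\ell!}\le(1-r^4)^{-1/2}\exp\Big(\frac{q(w+K)^2}{1+qr^2}\Big).$$
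Apply this with $q=1$ and with $q=\nu$, which is below one for small $\Lambda$. By (16) and orthogonality,
$$\frac{\mathbb E|\mathcal R|^2}M\le(1-r^4)^{-1/2}\Big[\frac1Te^{(w+K)^2/(2-\eta)}+\mu\,e^{\nu(w+K)^2}\Big].\tag{17}$$

Here $(w+K)^2=(1-\eta+o(1))/\Lambda$. Because $1/\Lambda\le2\ln T$, the first term in brackets is at most $T^{-\eta/(2-\eta)+o(1)}$. Because $\mu/\Lambda\le\ln(e/\mu)$, the second is at most $\mu(e/\mu)^{1-\eta+o(1)}$. Both tend to zero, so
$$\mathbb E\|\mathcal R\|_D\le\sqrt M\,\mathbb E|\mathcal R|=o(1)M.$$

#### 3.5.3. Conclusion

Equations (14), (15) and (17) give $w\,\mathbb E\|u_1\|_D\le(\pi_K^{-1/2}+o(1))M$. The column sums of $G'$ give $T^{-1}\mathbb E\|G'\sigma\|_1\le(1/T+\chi)pM$. From (11) we conclude
$$\frac{\mathbb E\|D\sigma\|_D}{pM}\le\frac{\pi_K^{-1/2}+o(1)}{w\sqrt p}+\frac1T+\chi\le\frac1{\sqrt{\pi_K(1+\varepsilon)(1-\eta)}}+o(1).$$
By (13), for small $\Lambda$ this is at most $1-c_1$, where $c_1>0$ depends only on $\varepsilon$. Now apply (5). ∎

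### 3.6. Limit under a mutual coherence bound: proof of Theorem 3

Take $\tau=\kappa$, so that $G'=I$. For $a\in B_t$ and $a'\in B_u$ with $t\ne u$, we then have $k_{aa'}=(1-(\rho_t+\rho_u)/p)\,g_{aa'}$. Hence (12) gives
$$\mathbb E|u_\ell|^2\le \frac{M}{\ell!}\big(T^{-1}+\kappa^{\ell-1}\big).$$

For each $\sigma$, choose $z$ with $\|D^{\mathsf T}z\|_\infty\le1$ and $z\cdot D\sigma=\|D\sigma\|_D$. Then $|z|^2\le M$. Consider
$$\phi(\zeta)=\frac1N\sum_a\mathbb E\big[(d_a\cdot z)L_a(\zeta)\big]=\frac1M\sum_\ell\zeta^\ell\,\mathbb E[z\cdot u_\ell].$$
For real $|\zeta|\le\kappa^{-1/2}$, each $L_a(\zeta)$ is a probability density, because $p\ge\kappa$. Thus $|\phi|\le1$ on this interval. On the same interval, the Cauchy–Schwarz inequality bounds the sum of the terms of degree above $n$ by
$$\Big(\sum_{\ell>n}\frac{\kappa^{-\ell}(T^{-1}+\kappa^{\ell-1})}{\ell!}\Big)^{1/2}\le\Big(\frac{e^{1/\kappa}}T+\frac1{\kappa\,n!}\Big)^{1/2}\le\sqrt2 .$$

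Bernstein's inequality says that $|P'(0)|\le(n/h)\max_{[-h,h]}|P|$ for polynomials $P$ of degree at most $n$. Applied to the truncation of $\phi$, it gives $\phi'(0)\le(1+\sqrt2)n\sqrt\kappa$. By (11),
$$\phi'(0)=\Big(1-\frac1T\Big)\frac{\mathbb E\|D\sigma\|_D}{M\sqrt p}.$$
Since $T>20$ and $p\ge10n^2\kappa$, it follows that $\mathbb E\|D\sigma\|_D\le0.81\,pM$. Now apply (5). ∎

## 4. Case studies

### 4.1. Unrestricted modules

At $\tau=0.6$ we have $\mathbb E(|X|-\tau)_+^2<0.3461$, so $\psi(p)\le0.3461+1.0139\,p$. Theorem 1 gives
$$p_{\rm c}(T,1)\ge\frac{0.6539}{2.0139-1/T}>0.324\qquad\text{for every }T\ge2.\tag{18}$$

**Table 1.** Critical density in the active block. The Haar values for finite $T$ are the replica predictions of [1], multiplied by $T$. The last row is the proved bound (18), rounded down.

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
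| Haar modules | 0.453 | 0.357 | 0.312 | 0.283 | 0.263 | 0.248 | 0.235 | $\sim1/(2\ln T)$ |
| Modules (7) | 0.431 | 0.389 | 0.370 | 0.360 | 0.353 | 0.349 | 0.346 | 0.324 |

The construction exceeds every value tabulated in [1] for $T\ge3$. It does not improve the value for $T=2$. The last Haar entry follows rigorously from Theorem 2 and Proposition 4. For large $T$, the gain over Haar modules is therefore a factor of at least $(0.648-o(1))\ln T$.

### 4.2. Modules with bounded coherence

**Corollary 6.**

*(i) There are absolute constants $c,c'>0$ such that $c\Lambda\le p_{\rm c}(T,\mu)\le c'\Lambda$ for all $T\ge2$ and $0<\mu\le1$.*

*(ii) As $T\to\infty$ and $\mu\to0$, at any relative rate,*
$$(1-o(1))\max\Big\{\frac1{2\ln T},\frac{\mu}{2\ln(1/\mu)}\Big\}\le p_{\rm c}(T,\mu)\le(1+o(1))\max\Big\{\frac1{2\ln T},\frac{\mu}{\ln(1/\mu)}\Big\}.$$

*(iii) If $\mu_\infty$ replaces $\mu_4$ in the definition of $p_{\rm c}$, the limit is $\kappa^{1+o(1)}$ as $\kappa=\max\{\mu,1/\ln T\}\to0$.*

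*Proof.* Shifting the Gaussian integral gives
$$\mathbb E(|X|-\tau)_+^2\le e^{-\tau^2/2}.\tag{19}$$
With $\tau^2=2\ln(1/p)$, we see that (4) holds whenever $3p+2p\ln(1/p)<\mu$. Theorem 1 and Proposition 4 now give the lower bound in (ii), and Theorem 2 gives the upper bound.

For (i), the same condition holds with $p=c\mu/\ln(e/\mu)$ for all $\mu\le1$, if $c$ is small. Deleting modules preserves success in the remaining blocks. So Proposition 4 gives $p_{\rm c}\ge c/\ln T$ for all $T\ge2$, after decreasing $c$. The upper bound follows from Theorem 2 with $\varepsilon=1$ when $\Lambda\le\Lambda_0$, and from $p_{\rm c}\le1$ otherwise.

The lower bound in (iii) follows from (i) and $\mu_\infty\le\mu_4$. The upper bound is Theorem 3, in which $n=O(\ln(1/\kappa))$. ∎

Part (ii) locates the coherence at which design begins to help. Put $\mu=a\ln\ln T/\ln T$ with $a>0$ fixed, and let $T\to\infty$. For $a\le1/2$, no concatenation improves on Haar modules to leading order. For $a>1$, the modules (7) improve on them by a factor of at least $a-o(1)$.

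Theorem 2 also covers every density profile. For Haar modules, no choice of profile raises the leading term $1/(2\ln T)$.

## 5. Summary

We determined the best localized $l_1$-recovery threshold of $T$ concatenated orthogonal matrices with $\mu_4(D)\le\mu$, up to an absolute constant. It is of order $\max\{1/\ln T,\ \mu/\ln(e/\mu)\}$. Haar modules attain the first term. The second is attained by modules that nearly agree on a common subspace, and it does not decay with $T$.

Three questions remain. A factor of two separates the asymptotic bounds when the coherence term dominates. We do not know whether Haar modules can be beaten for $T=2$. Finally, Theorem 1 concerns noiseless signals lying exactly in one block. We have not quantified the small parameters in (7), and we claim no stability to noise or to activity in other blocks.

## Appendix. Derivation of Proposition 4

Each column of $O_u^{\mathsf T}O_t$, $u\ne t$, is uniform on the unit sphere. Thus $\mu_\infty(D)=O(\sqrt{\ln M/M})$ with probability tending to one, and $\mu_4(D)\to0$.

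Condition on a signal in block $t$ with $|S|=(p+o(1))M$. For a fixed unit vector $x=(x_1,\dots,x_T)$, the vector $Dx$ is distributed as $\sum_u|x_u|\,\omega_u$, where the $\omega_u$ are independent and uniform on the unit sphere. Its length has mean square one and is a $1$-Lipschitz function of $(\omega_1,\dots,\omega_T)$. By concentration on products of spheres [17], a fixed deviation $s$ from one has probability at most $2e^{-c_0s^2M}$ for large $M$, with $c_0$ absolute.

We apply the usual net argument [18], with $k=\lfloor cM/\ln T\rfloor$ and a small absolute $c$. For large $T$ there are at most $e^{2cM}$ sets $E$ of size $k$. The unit sphere on each $S\cup E$ has a net of fixed mesh with $e^{O(M/\ln T)}$ points. Hence, for large $T$ and with probability tending to one,
$$\tfrac23|x|\le|Dx|\le\tfrac43|x|\qquad\text{whenever }|\operatorname{supp}x\setminus S|\le k .$$

Let $h\in\ker D$. Split $S^c$ into sets $E_1,E_2,\dots$ of size $k$ (the last may be smaller), in decreasing order of $|h_b|$. Then $|h_{S\cup E_1}|\le2\sum_{j\ge2}|h_{E_j}|$ and $\sum_{j\ge2}|h_{E_j}|\le\|h_{S^c}\|_1/\sqrt k$. Therefore
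$$|h|\le3\|h_{S^c}\|_1/\sqrt k.\tag{20}$$

Put $v=D^{\mathsf T}D\sigma$. On block $t$ it equals $\sigma$. On each other block it is uniform on the sphere of radius $\sqrt{|S|}$. Let $\vartheta=\sqrt{1-\varepsilon/2}$, and set $f_b=(|v_b|-\vartheta)_+$ for $b\notin S$. By the law of large numbers and (19), in probability,
$$\frac{|f|^2}M\to(T-1)\,\mathbb E(\sqrt p\,|X|-\vartheta)_+^2\le Tp\,e^{-\vartheta^2/(2p)}\le p\,T^{-\varepsilon/2}.$$
For large $T$, it follows that $3|f|/\sqrt k<1-\vartheta$ with probability tending to one.

For non-zero $h\in\ker D$ we have $v\cdot h=0$, and $h_{S^c}\ne0$ by (20). Using (20) again,
$$|\sigma\cdot h|=|v_{S^c}\cdot h_{S^c}|\le\vartheta\|h_{S^c}\|_1+|f|\,|h|<\|h_{S^c}\|_1 .$$
Hence $\|x^0+h\|_1\ge\|x^0\|_1+\sigma\cdot h+\|h_{S^c}\|_1>\|x^0\|_1$. ∎
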